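# Water-Filling in Polylogarithmically Many Loops: Exact Power Allocation under Integer Submodular Group Bounds

Claude

*Autonomous unpublished manuscript*

***Abstract*—Exact water-filling algorithms for group bounded power constraints work in loops. Each loop pours water to a trial level, finds the groups that overflow, and splits the problem. With $K$ channels, conventional algorithms may need a number of loops linear in $K$. This paper treats any family of overlapping group bounds given by an integer-valued submodular function with values at most $U$, with weights that differ by a factor of at most $\kappa$. A mirrored water-filling (MWF) algorithm is proposed. It is randomized, always returns the exact optimum, and uses $O(\log U+\log^4K+\log^2K\log\kappa)$ loops in expectation for arbitrary real channel gains. For a lossless energy network of size $m$ with integer supplies and capacities, a deterministic version uses $O(\log U+\log^2K\log(m\kappa))$ maximum flows. This gives $O(m\log^6m)$ arithmetic operations when the network is planar and $U,\kappa$ are polynomial in $m$. Some dependence on $U$ is necessary: with $O(K)$-bit bounds, an algorithm that sees the bounds only through such loops needs $\Omega(K/\log K)$ of them.**

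***Index Terms*—Water-filling, radio resource allocation, group power constraints, submodular functions, maximum flow, exact algorithms.**

## I. INTRODUCTION

Many radio resource allocation (RRA) problems maximize a weighted sum rate over parallel channels. He, Zhao, Zhou and Niu [1] solved such problems exactly by comparing the depths of the steps in a water tank. Their algorithm for peak constraints (GWFPP) runs at most one loop per channel. Their algorithm for lower and upper bounds on disjoint groups (GWFGBP) runs at most one loop per group. Loops are needed because the optimum has several water levels, and it is not known which channels share a level.

Later work covers more objectives [2] and gives faster methods for particular constraint structures. Disjoint groups take $O(K)$ operations [3]. Nested groups and trees take $O(K\log K)$ operations, through [3]–[5]. Groups that overlap more freely arise when transmitters share and store energy over a network, and their bounds form a submodular function.

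For general submodular bounds, the available methods fall into three classes.

- The decomposition algorithm of Fujishige [6] and Groenevelt [7] is exact, but may need $K$ loops.
- Bisection on the levels, as in [8], needs logarithmically many loops for a prescribed accuracy. For an exact answer it must resolve distinct levels, which can be arbitrarily close.
- Parametric methods modify a particular push-relabel algorithm [9], [10], or rely on an efficient parallel algorithm [11]. They do not automatically inherit the speed of other solvers. On a planar network of size $m$, the method of [9] takes $O(m^2\log m)$ operations, although one maximum flow takes near-linear time [12].

This paper asks how many loops an exact solution needs. Power bounds and weights are usually design parameters with few digits. Channel gains are not, and they enter the levels through sums of reciprocals. We therefore take the bounds to be integers of size at most $U$ in a suitable power unit, and the weights to lie in $[1,\kappa]$. The gains are arbitrary positive reals. The results are as follows.

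1. For every such submodular system, $O(\log U+\log^4K+\log^2K\log\kappa)$ loops suffice in expectation (Proposition 3.2). To our knowledge, this is the first polylogarithmic bound independent of the gains, even for unit weights and $U$ polynomial in $K$.
2. For lossless networks with integer data, the algorithm is deterministic. It is near-linear on planar networks with polynomial $U$ and $\kappa$ (Proposition 3.3). It also gives exact near-linear total variation denoising on planar graphs, for real data and a uniform edge penalty.
3. If the bounds are accessed only through loops, the term $\log U$ cannot be replaced by $o(\log U/\log\log U)$ (Proposition 4.1).

The method merges channels into pools that must share a level. Each pool suggests a nominal level. The trial levels are these nominal levels and their mirror images in the ends of the current search interval. The mirror images let the search skip arbitrarily many digits of precision. This step and its analysis are the main new ingredients.

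Other ingredients are adapted from earlier work. Inferring exact structure from a large slack follows Tardos [13], Orlin [14], and Iwata, Fleischer and Fujishige [15]. The random pivots in Section III-A follow the reachability arguments of Schudy [16] and Fineman [17]. The lower bound adapts a layered construction of Chakrabarty, Graur, Jiang and Sidford [18].

Section II states the problem and presents MWF. Section III applies it to general bounds and to networks. Section IV gives examples and the complexity analysis, and Section V concludes.

## II. WATER-FILLING WITH SUBMODULAR GROUP BOUNDS

### A. Problem Statement and Conventional Approach

Let $V$ be a set of $K\ge2$ channels, with gains $a_v>0$ and weights $w_v\in[1,\kappa]$. Write $x(S)=\sum_{v\in S}x_v$ and $W=w(V)$. The problem is

$$
\begin{array}{ll}
\max_{s\ge0} & \sum_{v\in V}w_v\log(1+a_vs_v)\\
\text{subject to:} & s(S)\le f(S),\quad\forall S\subseteq V.
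\end{array}\tag{1}
$$

Here $f$ is integer-valued and nondecreasing, $f(\emptyset)=0$, and $|f|\le U$ for a known $U\ge1$. It is also submodular:
$$f(S)+f(S')\ge f(S\cup S')+f(S\cap S').$$

Lower group bounds are included. For disjoint groups $\chi_i$ with integer bounds $\underline P_i,\overline P_i$ and an integer total power $P\in[\sum\underline P_i,\sum\overline P_i]$, the problem of [1] has the same optimum as (1) with
$$f(S)=\min\Big\{\sum_{i:\chi_i\cap S\ne\emptyset}\overline P_i,\ \ P-\sum_{i:\chi_i\cap S=\emptyset}\underline P_i\Big\}.$$

Put $c_v=1/a_v$, so that $d_v=c_v/w_v$ is the step depth of [1]. Let $s^*$ minimize $\sum_v(s_v+c_v)^2/w_v$ over the base polytope
$$\{s:\ s(S)\le f(S)\ \forall S,\ \ s(V)=f(V)\},$$
which is nonempty by the greedy construction. Define the water levels, the slack, and the test function by

$$
\mu_v=\frac{s_v^*+c_v}{w_v},\qquad \sigma(S)=f(S)-s^*(S),\qquad h_\lambda(S)=f(S)+c(S)-\lambda w(S).
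$$

Like every nonnegative submodular function, $\sigma$ satisfies

$$
\max\{\sigma(S\cup S'),\ \sigma(S\cap S')\}\le\sigma(S)+\sigma(S').\tag{2}
$$

The next statement is classical [6], [7].

**Proposition 2.1.** For each $\lambda$, the sets $\{\mu<\lambda\}$ and $\{\mu\le\lambda\}$ have zero slack. They are the smallest and the largest minimizers of $h_\lambda$. Moreover, $s^*$ solves (1).

**Proof of Proposition 2.1.** If $\mu_u<\mu_v$, some set of zero slack contains $u$ and omits $v$. Otherwise, moving a little power from $v$ to $u$ would decrease the quadratic objective. By (2), intersections and unions of these sets have zero slack, which proves the first claim. The second follows from

$$
h_\lambda(S)=\sigma(S)+\sum_{v\in S}w_v(\mu_v-\lambda).\tag{3}
$$

Finally, $s^*_v\ge f(V)-f(V\setminus\{v\})\ge0$. The gradient of the objective of (1) at $s^*$ is $(1/\mu_v)_v$. This is a nonnegative combination of indicators of the tight sets $\{\mu\le\lambda\}$, so $s^*$ is optimal. ∎

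Only the last claim uses monotonicity of $f$ and positivity of $c$. The algorithms below compute $s^*$ without these two assumptions.

**Tests and loops.** Given $A\subseteq B$ and trial powers $p$, a *test* returns the smallest and largest minimizers of $f(S)-p(S)$ over $A\subseteq S\subseteq B$, together with their values under $f$. It thus finds the most overloaded groups. Setting $p_v=3U$ forces a channel of $B\setminus A$ into $S$, and $p_v=-3U$ forces it out.

An algorithm maintains a chain of subsets of $V$. Two consecutive members bound a *gap*. A *loop* runs at most one test in each gap, so its tests involve disjoint sets of channels. Returned sets may be inserted into the chain, and members may be dropped.

**Cells.** A *cell* is an open interval $I=(\alpha,\beta)$ that contains at least one level, together with the known sets
$$A=\{\mu\le\alpha\},\qquad B=\{\mu<\beta\}.$$
Its channels are $B\setminus A$. To *split* it at $\lambda\in I$, run a test with $p_v=\lambda w_v-c_v$. By Proposition 2.1, this identifies the channels whose level is exactly $\lambda$, which are then finished. The remaining channels form at most two cells.

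The conventional algorithm splits each cell at its *mean level*

$$
\frac{f(B)-f(A)+c(B\setminus A)}{w(B\setminus A)}.\tag{4}
$$

This is the weighted mean of the cell's levels, so each resulting cell has fewer channels.

We use one more operation. To *clear* a finite list of numbers from a cell, repeatedly split each resulting cell at a median of the listed numbers inside it. After logarithmically many loops in the length of the list, no resulting cell contains a listed number.

### B. Pools and Nominal Levels

Fix a number $\Gamma\ge1$, to be chosen in Section III. A *pooling* of a cell of width $\delta$ is a chain $A=A_0\subset A_1\subset\dots\subset A_n=B$ with two properties. Its differences $C_j=A_j\setminus A_{j-1}$ are called *pools*.

- **(a)** $\sigma(A_j)\le\Gamma\delta$ for every $j$.
- **(b)** If $A\subseteq S\subseteq B$ and $\sigma(S)\le\delta$, then $S\setminus A$ is a union of pools.

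The *budget* and *nominal level* of a pool $C=C_j$ are

$$
P_C=f(A_j)-f(A_{j-1}),\qquad z_C=\frac{P_C+c(C)}{w(C)}.\tag{5}
$$

**Proposition 2.2.** Consider a pooling of a cell of width $\delta\le1/(4\Gamma)$.

1. All channels of a pool $C$ have one level $\mu_C$, and $|z_C-\mu_C|\le\Gamma\delta$.
2. The mean level of any subcell is the $w$-weighted mean of the nominal levels of the pools in that subcell.
3. In any pooling of a subcell of width at most $\delta/\Gamma$, every new pool is a union of old pools. Its nominal level is the $w$-weighted mean of theirs.

**Proof of Proposition 2.2.** The sets $\{\mu\le\lambda\}$ have zero slack, so by (b) they do not cut a pool. Also,
$$w(C_j)(z_{C_j}-\mu_{C_j})=\sigma(A_j)-\sigma(A_{j-1}).$$
Part 1 follows from (a) and $w(C_j)\ge1$.

Next, let $A\subseteq S\subseteq B$ with $\sigma(S)\le\delta$. We claim that

$$
f(S)-f(A)=\sum_{C\subseteq S}P_C.\tag{6}
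$$

Suppose $C_j\subseteq S$. The sets $S\cap A_j$ and $A_{j-1}$ have union $A_j$ and intersection $S\cap A_{j-1}$. Hence
$$f(S\cap A_j)+f(A_{j-1})-f(A_j)-f(S\cap A_{j-1})$$
is a nonnegative integer. It is unchanged when $f$ is replaced by $\sigma$. By (2), it is therefore at most
$$\sigma(S)+\sigma(A_j)+\sigma(A_{j-1})\le3\Gamma\delta<1,$$
so it is zero. Thus $f(S\cap A_j)-f(S\cap A_{j-1})=P_{C_j}$. If $C_j\not\subseteq S$, this difference is zero by (b). Summing over $j$ proves (6).

Part 2 follows by applying (6) to the two bounding sets of the subcell, which have zero slack. Part 3 follows by applying (b) and (6) to the members of the new chain, whose slacks are at most $\delta$. ∎

### C. Proposed Mirrored Water-Filling (MWF) Approach

Let $L$ be the least integer with $2^L>4W\Gamma$. All cells are processed in the same loops.

**Algorithm MWF:**

**Input:** $\{c_v\}$, $\{w_v\}$, $U$, $\Gamma$, and access to tests.

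1) Clear the list $\{d_v\pm2U:v\in V\}$ from the cell $(-\infty,\infty)$. Then bisect the cells until all widths are at most $1/(4\Gamma)$.
2) Compute a pooling of each cell and its nominal levels.
3) From each cell, clear its nominal levels and its mean level.
4) From each cell $(\alpha_1,\beta_1)$ produced by step 3), clear the mirror images $2\alpha_1-z_C$ and $2\beta_1-z_C$, where $C$ ranges over the pools whose channels belong to that cell.
5) Perform $L$ loops in which every cell is bisected. If any cell remains, return to 2). Otherwise output $s_v^*=w_v\mu_v-c_v$.

One pass through steps 2)–5) is a *phase*.

**Remark 2.1.** A pool whose nominal level is far from its cell must merge with another pool. The difficult case occurs when the true level is extremely close to a cluster of nominal levels. Step 4) then searches over the distances from that cluster, rather than over the digits of the level.

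**Proposition 2.3.** MWF outputs $s^*$ within $K$ phases, even if the chains used in step 2) are not poolings. If they are all poolings, it stops within $O(\log^2K)$ phases. Step 1) takes $O(\log(KU\Gamma))$ loops, and steps 3)–5) take $O(\log(W\Gamma))$ loops per phase.

**Proof of Proposition 2.3.** Levels are assigned only by splits, so they are correct. Clearing the mean level reduces the number of channels per cell in every phase.

Every base satisfies $|s_v|\le2U$, so $|\mu_v-d_v|\le2U$. The first clearing therefore leaves cells of width at most $4U$. The loop counts follow. It remains to bound the number of phases when all chains are poolings.

Follow the cells containing one unfinished channel. Let $n_t$ be the number of pools in its cell at the start of phase $t$. By Proposition 2.2, $n_t$ is nonincreasing. In phase $t$, denote its cells after steps 3), 4) and 5) by
$$(\alpha_1,\beta_1)\supseteq(\alpha_2,\beta_2)\supseteq I'=(\alpha',\beta').$$
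Put $\delta'=\beta'-\alpha'$, so that $\beta_2-\alpha_2=2^L\delta'$. The *old* pools are the pools of phase $t$ whose channels belong to $I'$. The *new* pools are those computed for $I'$ in phase $t+1$.

*Interior phases.* Suppose that $\alpha'-\alpha_1>\Gamma\delta'$ and $\beta_1-\beta'>\Gamma\delta'$. No old nominal level lies in $(\alpha_1,\beta_1)$, whereas every new one is within $\Gamma\delta'$ of $I'$. Each new pool therefore contains at least two old pools, and

$$
n_{t+1}\le n_t/2.\tag{7}
$$

*Boundary phases.* Otherwise, assume $\alpha'-\alpha_1\le\Gamma\delta'$; the other case is symmetric. Call $\xi=\alpha_1$ the *anchor*, and put $r=\alpha_2-\xi\le\Gamma\delta'$.

For an old pool $C$, the number $\xi+|z_C-\xi|$ is either $z_C$ or its mirror image. It therefore lies outside $(\alpha_2,\beta_2)$. Since also $z_C\notin(\alpha_1,\beta_1)$, every old pool is of one of two kinds:

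$$
\textit{near:}\ \ z_C\in[\xi-r,\xi],\qquad\qquad\textit{far:}\ \ |z_C-\xi|\ge2^L\delta'.\tag{8}
$$

Let $F_t$ count the far pools. The weighted mean of the old nominal levels lies in $I'$, to the right of $\xi$. Hence $F_t\ge1$.

No new pool $C'$ contains exactly one far pool. Indeed, Proposition 2.2 gives $|z_{C'}-\xi|\le(2\Gamma+1)\delta'\le3\Gamma\delta'$. Exactly one far pool would give the contradiction
$$
3W\Gamma\delta'\ \ge\ \Big|\sum_{C\subseteq C'}w(C)(z_C-\xi)\Big|\ \ge\ (2^L-W\Gamma)\delta'\ >\ 3W\Gamma\delta'.
$$
Call a new pool *quiet* if it contains no far pool. At most $F_t/2$ new pools are not quiet. Every quiet pool has its nominal level in $[\xi-r,\xi]$.

*Two consecutive boundary phases.* The anchor $\xi'$ of phase $t+1$ lies in the closure of $I'$, so $\xi'\ge\xi+r$. The distances from $\xi'$ to the quiet nominal levels thus lie in $[\xi'-\xi,\ 2(\xi'-\xi)]$. By (8), a far distance exceeds twice any near distance. Consequently, the quiet pools that survive phase $t+1$ are all near or all far in that phase.

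If they are all near, or none survives, then

$$
F_{t+1}\le F_t/2.\tag{9}
$$

If they are all far, phase $t+1$ has at most $F_t/2\le n_t/2$ near pools. Its far pools merge at least in pairs. Hence

$$
n_{t+2}\le\frac{n_{t+1}}2+\frac{n_t}4\le\frac34n_t.\tag{10}
$$

Since $1\le F_t\le K$, inequality (9) cannot hold more than $\log_2K$ times in succession. Thus (7) or (10) occurs within every $O(\log K)$ phases. Since $1\le n_t\le K$, the channel is finished within $O(\log^2K)$ phases. ∎

## III. SOLVING GENERALIZED RRA PROBLEMS USING THE MWF APPROACH

It remains to compute a pooling without knowing $s^*$. For a cell $(\alpha,\beta)$ of width $\delta$, define
$$\psi(S)=h_\alpha(S)-h_\alpha(A),\qquad A\subseteq S\subseteq B.$$
By (3),

$$
\sigma(S)\le\psi(S)\le\sigma(S)+W\delta.\tag{11}
$$

The function $\psi$ is nonnegative and submodular, so it satisfies (2). Put $\eta_0=(W+1)\delta$. Then $\psi(A)=0$ and $\psi(B)\le\eta_0$.

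By (11), it suffices to find a chain on which $\psi\le\Gamma\delta$ and whose pools are not cut by any set with $\psi\le\eta_0$.

### A. Water-Filling with General Submodular Bounds

Let $\ell=\lceil\log_2K\rceil+3$ and $\eta_{r+1}=2K^29^\ell\eta_r$. Let $R=\lceil C_0\log_2K\rceil$ for a sufficiently large absolute constant $C_0$.

**Algorithm POOL:**

**Input:** a cell, with the initial chain $A\subset B$.

For $r=0,\dots,R-1$, perform the following *sweep* in every current gap $[A',B']$, with $\varepsilon=(K+1)\eta_r$.

1) For $i=1,\dots,\ell$, form $X_i$ by sampling each channel of $B'\setminus A'$ independently with probability $2^{-i}$.
2) For each $i$, use two tests to find
$$
D_i\in\operatorname*{argmin}_{A'\cup X_i\subseteq S\subseteq B'}\big(\psi(S)+\varepsilon|S|\big),\qquad
E_i\in\operatorname*{argmin}_{A'\subseteq S\subseteq B'\setminus X_i}\big(\psi(S)-\varepsilon|S|\big).
$$
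3) Take these $2\ell$ sets in turn. For each such set $S$, insert $(S\cap B'')\cup A''$ into every current subgap $[A'',B'']$ of $[A',B']$. Its value under $f$ is obtained by a test with all channels forced.

**Proposition 3.1.** POOL takes $O(\log^2K)$ loops. Its chain always satisfies (a) with $\Gamma=\eta_R/\delta$, for which $\log\Gamma=O(\log^2K+\log\kappa)$. Any two channels separated by a set with $\psi\le\eta_0$ end in different gaps with probability at least $1-K^{-4}$.

**Proof of Proposition 3.1.** A sweep takes $O(\ell)$ loops. Suppose $\psi\le\eta_r$ on the chain before sweep $r$. Comparing $D_i$ with $B'$ and $E_i$ with $A'$ gives
$$\psi(D_i),\ \psi(E_i)\le\eta_r+\varepsilon K\le2K^2\eta_r.$$
By (2), each of the $2\ell$ insertion passes at most triples this bound. Hence $\psi\le\eta_{r+1}$ on the new chain, which proves (a).

*Approximate closures.* Write $u\preceq_r v$ if every set with $\psi\le\eta_r$ that contains $v$ also contains $u$. This relation is reflexive and transitive, and it can only lose pairs as $r$ increases. For $u\in B'\setminus A'$, we claim

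$$
(\exists x\in X_i:\ u\preceq_{r+1}x)\ \Rightarrow\ u\in D_i\ \Rightarrow\ (\exists x\in X_i:\ u\preceq_r x),\tag{12}
$$
$$
(\exists x\in X_i:\ x\preceq_{r+1}u)\ \Rightarrow\ u\notin E_i\ \Rightarrow\ (\exists x\in X_i:\ x\preceq_r u).\tag{13}
$$

The first implications hold because $\psi(D_i),\psi(E_i)\le\eta_{r+1}$.

Suppose the second implication of (12) fails. For each $x\in X_i$, choose $T_x$ with $\psi(T_x)\le\eta_r$ that contains $x$ and omits $u$. Then $T=A'\cup\bigcup_xT_x$ has $\psi(T)\le K\eta_r<\varepsilon$. The feasible set $D_i\cap T$ is strictly smaller than $D_i$, and by (2) it has a smaller penalized value. This is a contradiction.

For (13), choose $T_x$ containing $u$ and omitting $x$. The same argument applies to $E_i\cup T$, where $T=B'\cap\bigcap_xT_x$.

*Progress for one pair.* Fix $u,v$ separated by a set with $\psi\le\eta_0$. They are not equivalent under any $\preceq_r$. Suppose they share a gap before sweep $r$. Within that gap, consider the four sets of channels above $u$, below $u$, above $v$ and below $v$ under $\preceq_r$. Give each such set $Y$ the score
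$$|Y|\cdot\big|\{(x,y)\in Y^2:x\preceq_r y\}\big|.$$
Each score lies in $[1,K^3]$ and never increases from sweep to sweep.

We show that, conditionally on the past, the following has probability at least $1/128$: the sweep separates $u$ from $v$, or multiplies one score by at most $0.9$.

By the symmetry of (12) and (13), assume that the largest of the four sets is the set $Y$ above $u$. Put $q=|Y|$ and $Y'=\{y\in Y:u\preceq_{r+1}y\}$. Let $e$ and $e'$ count the pairs of $Y^2$ related by $\preceq_r$ and $\preceq_{r+1}$, respectively. If $|Y'|<0.9q$ or $e'<0.9e$, the score drops as required.

Otherwise, define for $x\in Y$
$$Y_x=\{y\in Y:\ y\preceq_r x,\ \ x\not\preceq_{r+1}y\}.$$
Then
$$\sum_{x\in Y}|Y_x|\le\min\{e,\ q^2-e'\}\le\tfrac12(q^2+e-e')\le0.55q^2.$$
Fewer than $0.62q$ choices of $x$ have $|Y_x|>0.9q$. Hence at least $q/4$ elements $x\in Y'$ have $|Y_x|\le0.9q$. Call these elements *good*.

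The union $H$ of the four sets has at most $4q$ elements. Choose $i\le\ell$ with $1/(16q)<2^{-i}\le1/(8q)$. The probability that $X_i\cap H$ consists of a single good element $x$ is at least
$$\frac q4\,2^{-i}\,(1-4q2^{-i})\ge\frac1{128}.$$
Assume this event occurs. Then $u\in D_i$ by (12), and there are two cases.

- Suppose $u\notin E_i$. By (13), $x\preceq_r u$, so $x$ and $u$ are equivalent. If $v$ also belonged to $D_i\setminus E_i$, then (12) and (13) would make $v$ equivalent to $x$, and hence to $u$. So the sweep separates $u$ from $v$.
- Suppose $u\in E_i$. Any $y\in Y$ that stays in the gap of $u$ belongs to $D_i\cap E_i$. By (12), $y$ is below a sampled element. That element is also above $u$, so it is $x$. By (13), $x\not\preceq_{r+1}y$. Thus $y\in Y_x$, and the score drops as required.

While $u$ and $v$ stay together, their scores can undergo only $O(\log K)$ such drops. The number of successful sweeps stochastically dominates a binomial variable with success probability $1/128$, if all sweeps after separation are counted as successful. For large enough $C_0$, Chernoff's bound gives the failure probability $K^{-4}$. ∎

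We can now state the main result.

**Proposition 3.2.** Let $f$ be integer-valued and submodular, with $f(\emptyset)=0$ and $|f|\le U$. Let $w_v\in[1,\kappa]$, and let $c$ be any real vector. MWF with POOL always returns $s^*$ exactly. It uses

$$
O\big(\log U+\log^4K+\log^2K\log\kappa\big)\tag{14}
$$

loops, both in expectation and with probability at least $1-1/K$. In particular, this bound holds for problem (1) with arbitrary positive gains.

**Proof of Proposition 3.2.** Correctness follows from Proposition 2.3. There are at most $K$ phases, and at most $K^2$ pairs of channels in each. By Proposition 3.1 and a union bound, all chains are poolings with probability at least $1-1/K$.

In that event there are $O(\log^2K)$ phases, each with $O(\log^2K+\log\kappa)$ loops. Adding step 1) gives (14). The complementary event contributes at most one phase to the expectation. ∎

### B. Water-Filling with Network Bounds

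Consider a directed network with $m$ nodes and arcs in total, whose nodes include the channels $V$. It has integer supplies $b$ and nonnegative integer arc capacities. For a node set $Y$, let $\varphi(Y)$ be $b(Y)$ plus the capacity of the arcs entering $Y$. Define

$$
f(S)=\min\{\varphi(Y):Y\cap V=S\},\tag{15}
$$

and assume $f(\emptyset)=0$. This function is submodular.

Suppose that $b\ge0$ and no arc leaves a channel. Then $f(S)$ is the greatest amount of energy that can be delivered to $S$. In this case, (1) models arbitrary lossless transfer and storage, with peak constraints and intermediate nodes.

**Proposition 3.3.** For a function (15) with $|f|\le U$, weights in $[1,\kappa]$ and any real $c$, the vector $s^*$ can be computed deterministically with
$$O\big(\log U+\log^2K\log(m\kappa)\big)$$
maximum flow computations and $O(m)$ further operations for each. Every computation is a multiple-source, multiple-sink flow on a subgraph of the network, with pendant terminals attached. If the network is planar and $U,\kappa\le m^{O(1)}$, the total is $O(m\log^6m)$ arithmetic operations and comparisons.

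**Proof of Proposition 3.3.** Call a minimizer in (15) an *extension* of $S$. For each cell, maintain extensions $\hat A\subseteq\hat B$ of $A$ and $B$. Initially, take $\hat A=\emptyset$ and find $\hat B$ by one maximum flow.

If $Y$ extends a set $S$ with $A\subseteq S\subseteq B$, then
$$\varphi(Y\cup\hat A)\le\varphi(Y)+\varphi(\hat A)-\varphi(Y\cap\hat A)\le\varphi(Y).$$
The same reasoning permits intersection with $\hat B$. Thus $S$ has an extension between $\hat A$ and $\hat B$.

A split is therefore a minimum cut problem on the subgraph induced by $\hat B\setminus\hat A$. Supplies, trial powers and boundary arcs become terminal capacities. The two extreme minimum cuts supply nested extensions for the new cells. Different cells use disjoint subgraphs, so one loop is one maximum flow.

To pool a cell, compute a maximum flow for the trial level $\alpha$. For $\hat A\subseteq Y\subseteq\hat B$, let $\hat\psi(Y)$ be the residual capacity of the cut that places $Y\setminus\hat A$ on the sink side. This is the excess of that cut over the minimum, so

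$$
\hat\psi(Y)=\psi(Y\cap V)+\varphi(Y)-f(Y\cap V).\tag{16}
$$

Since $\hat\psi(\hat A)=0$, no residual capacity enters a sink. Since $\hat\psi(\hat B)\le\eta_0$, the total residual capacity leaving the sources is at most $\eta_0$.

Call an internal residual arc *heavy* if its residual capacity exceeds $\eta_0$. Order the strongly connected components of the heavy arcs topologically. Let $Y_j$ be the union of $\hat A$ and the first $j$ components. No heavy arc enters $Y_j$, so
$$\hat\psi(Y_j)\le(2m+1)\eta_0.$$
The distinct sets $Y_j\cap V$ therefore satisfy (a), with $\Gamma=(2m+1)(W+1)$.

A set with $\psi\le\eta_0$ has an extension that no heavy arc enters. Such an extension cuts no component, which proves (b).

Finally, $\hat\psi(Y_j)\le\Gamma\delta<1$. By (16) and integrality, $f(Y_j\cap V)=\varphi(Y_j)$. All nominal levels can thus be computed in linear time.

Proposition 2.3 now gives the number of maximum flows. A multiple-source, multiple-sink maximum flow in a directed planar graph of size $m$ can be computed deterministically in $O(m\log^3m)$ operations, independently of the capacities [12]. The last claim follows. ∎

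## IV. EXAMPLES AND COMPLEXITY ANALYSIS

**Example 1.** Take $T\ge3$ groups of two channels each, with unit weights, group upper bounds $2$ and total power $2T$. Group $i$ has step depths $2-e_i\pm\rho_i$, where $e_i=T^{i-T-1}$ and $\rho_i\in[1/4,1/2]$. Its optimal level is $3-e_i$.

When groups $1,\dots,k$ remain, pouring to a common level overloads precisely those whose $e_i$ exceeds the mean of $e_1,\dots,e_k$. For $k\ge2$, only group $k$ does so. Thus GWFGBP and the conventional algorithm both need $T=K/2$ loops. Moreover, the two closest levels differ by less than $T^{1-T}$.

Here a set that cuts a group has slack at least $1/2$, while a union of groups has zero slack. The pools are therefore exactly the groups, and MWF finishes within its first phase.

**Example 2.** Consider $M$ energy harvesting transmitters on a line, over $T$ time slots. Each has a finite battery and a peak power limit, and exchanges energy without loss with its neighbors over links of finite capacity. The resulting network is a grid with pendant channel nodes.

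Suppose that the arrivals and capacities are integers, and that these integers and $\kappa$ are polynomial in $MT$. Proposition 3.3 gives the exact offline optimum in $O(MT\log^6(MT))$ operations for arbitrary fading gains.

**Example 3.** Let every node of a directed graph be a channel, and let $f(S)$ count the arcs entering $S$. Take unit weights and real data $c$. Since $s^*(V)=0$, every vector $x$ satisfies
$$\sum_{(u,v)}(x_u-x_v)^+=\int f(\{x\le t\})\,dt\ \ge\ -\sum_vs^*_vx_v,$$
with equality at $x=\mu$ by Proposition 2.1. Hence $\mu=c+s^*$ minimizes
$$\tfrac12\|x-c\|^2+\sum_{(u,v)}(x_u-x_v)^+.$$
Using opposite arcs and rescaling $c$ gives total variation denoising with any uniform edge penalty, a connection known from [8]. On a planar graph of size $m$, Proposition 3.3 solves it exactly in $O(m\log^6m)$ operations, independently of the data and the penalty.

### A. Complexity Analysis

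As in [1], we count arithmetic operations and comparisons. With linear-time median selection, MWF uses $O(K)$ operations and random draws per loop outside the tests. Suppose a test on $k$ channels costs at most $\tau(k)$, where $\tau(k)/k$ is nondecreasing. Then a loop costs $O(\tau(K))$.

Conversely, one water-filling solution minimizes $f-p$. Take unit weights and $c_v=\lambda-p_v$ for a large $\lambda$, and apply Proposition 2.1. For polynomial $U$ and $\kappa$, exact water-filling and finding the most overloaded group therefore reduce to each other with polylogarithmic overhead.

The next result shows that the restriction on the bounds cannot be dropped in this model.

**Proposition 4.1.** For all large $K$, there is a distribution of instances of (1) with unit gains, unit weights and $\log U=O(K)$ that has the following property. Consider any randomized algorithm that accesses $f$ only through tests, even with $K$ arbitrary simultaneous tests per loop. If it uses fewer than
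$$J=\big\lfloor (K-1)/\lceil4\log_2K\rceil\big\rfloor$$
loops, it returns $s^*$ with probability $O(K^{-2})$.

**Proof of Proposition 4.1.** *Construction.* Let $k=\lceil4\log_2K\rceil$. Partition $V$ into layers $V_1,\dots,V_J$ of size $k$ and a nonempty remainder $V_{J+1}$. For each $j\le J$, independently and uniformly choose a nonempty set $R_j\subseteq V_j$ and an integer $\theta_j\in\{1,\dots,K^4\}$.

Start with $f_{J+1}=0$ and $N_{J+1}=1$. For $S\subseteq V_j\cup\dots\cup V_{J+1}$, put $S'=S\setminus V_j$ and $N=N_{j+1}$. Let $x\in\{0,1\}$ indicate that $R_j\subseteq S$, and let $y\in\{0,1\}$ indicate that $S$ meets $V_j\setminus R_j$. Define

$$
\begin{aligned}
G_j(S)&=x(1-y)f_{j+1}(S')+2N\big[(1-x-y)|S'|-xy\big]+10KN(y-x),\\
f_j(S)&=G_j(S)+t_j|S|,\qquad t_j=100KN\theta_j,\qquad N_j=115K^6N.
\end{aligned}
$$

Inductively, $|G_j|\le15KN$ and $|f_j|\le N_j$. Thus $f=f_1$ is integer-valued and increasing, $f(\emptyset)=0$, and $\log N_1=O(K)$.

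To check submodularity, first regard $x$, $y$ and $S'$ as independent variables. All mixed second differences of $G_j$ are nonpositive, because $f_{j+1}$ is submodular and $|f_{j+1}|\le N$. Also, $G_j$ decreases in $x$ and increases in $y$.

As functions of $S$, both $x$ and $y$ are monotone. The first preserves intersections, and the second preserves unions. Hence $x(S_1\cup S_2)$ is at least the maximum of its two values, and $y(S_1\cap S_2)$ is at most the minimum of its two values. Both deviations can only decrease $G_j$. Therefore $G_j$ and $f_j$ are submodular.

Say that $S$ *matches* layer $j$ if $S\cap V_j=R_j$. In that case, $G_j(S)=f_{j+1}(S')-10KN$. Otherwise, $G_j(S)$ does not involve $f_{j+1}$.

*The optimum.* Adding a common constant to $c$ does not change $s^*$, so we may calculate levels with $c=0$. We claim that every channel of $V_{J+1}$ has level $t_j+\dots+t_J$ under $f_j$.

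Suppose its level under $f_{j+1}$ is $\lambda$. Then $|\lambda|\le2N$. The function $G_j(S)-\lambda|S|$ is at most $-8KN$ at $S=R_j$, and at least $-6KN$ on nonmatching sets. Its minimizers are therefore the unions of $R_j$ with minimizers of $f_{j+1}(S')-\lambda|S'|$. By Proposition 2.1, the level under $f_j$ is $t_j+\lambda$.

The algorithm must therefore output $t_1+\dots+t_J$.

*Information revealed by a loop.* Let $f^{[j]}$ be obtained from $f$ by replacing $f_{j+1}$ with zero, keeping all the numbers $N_i$. Fix the algorithm's random choices, and simulate it by answering loop $j$ according to $f^{[j]}$. The tests it selects in loop $j$ are then independent of $(R_j,\theta_j)$.

Put $\Theta_j=t_1+\dots+t_j$. Call a test $(A,B,p)$ in loop $j$ *lucky* if either of the following holds:

- $|p_v-\Theta_j|\le30KN_{j+1}$ for some $v\in V_j$;
- $R_j=V_j\cap\big(A\cup\{v\in B:p_v>\Theta_j\}\big)$.

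These events have probabilities at most $k/K^4$ and $1/(K^4-1)$, respectively. Hence some test is lucky with probability $O(K^{-2})$.

Suppose a set matches all layers before $j$. Under either $f$ or $f^{[j]}$, the marginal value of any $v\in V_j$ is then within $30KN_{j+1}$ of $\Theta_j$. If the first lucky event fails, a minimizer of this kind must agree on $V_j$ with the set in the second event.

Thus, in an unlucky test, no minimizer matches all of layers $1,\dots,j$. The two functions agree on every other set, so they give the same answer.

Unless a test is lucky, the simulation is therefore the true run. After at most $J-1$ loops, the simulated output is independent of $\theta_J$. It is correct with probability at most $K^{-4}$. ∎

## V. CONCLUSION

For integer submodular group bounds and weights of polynomial range, exact water-filling needs only polylogarithmically many loops in expectation, whatever the channel gains. For lossless networks with such data the algorithm is deterministic, and on planar networks it takes a near-linear number of operations. When the bounds are accessed only through tests, the dependence on their size is optimal up to a factor $O(\log\log U)$.

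The results count operations, not bits. The constants have not been optimized, and no experiments are reported. It remains open whether the dependence on $\kappa$ can be removed, and whether the dependence on $U$ can be removed for explicitly given networks.
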